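\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{Convergence to the Forward Pass\\ on an Evolving Neural Sheaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bosca and Ghrist proved that the heat equation on the cellular sheaf of a ReLU network converges exponentially to the forward pass when the weights are fixed and generic. We prove exponential convergence when the weights and biases evolve together with the cochain, at any learning rate and from any initial condition. No genericity, regularization, or boundedness assumption is needed, and the limit is the forward pass of the limiting network. The theorem covers arbitrary batches with free output, including sigmoid and softmax outputs, and training on one labeled example. With two or more labels exponential convergence can fail, and for scalar output we determine the sharp substitute. At every depth and width, the discord on the hidden edges is $O(t^{-1/2})$, the weights are $O(t^{1/4})$, and both exponents are attained. For fixed restriction maps we also prove exponential convergence for every piecewise affine sheaf on a finite graph, with arbitrary boundary data.
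\end{abstract}

\section{Introduction}\label{sec:intro}

The output of a neural network can be found by relaxation. Bosca and Ghrist~\cite{BG} attach to a feedforward ReLU network a cellular sheaf whose edges measure the error in each step of the computation. Their main theorem says that, for generic weights, diffusion on this sheaf carries any initial cochain exponentially fast to the forward pass. The weights are frozen in that theorem. In the training scheme of the same paper they move with the cochain, and convergence of these joint dynamics is the first open problem posed there. Two obstacles are identified~\cite[\S5.3, \S7]{BG}: a trajectory might slide along switching surfaces without approaching an equilibrium, or it might escape to infinity.

We extend the convergence theorem to the joint dynamics. With the output free, or pinned to a single label, every solution converges exponentially to a network together with its forward pass (Theorem~\ref{thm:main}). For free identity output the rate is the one in~\cite{BG}, evaluated at the limiting weights.

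The main difficulty is escape. The discord is not coercive in the weights, and the spectral gap of the Laplacian deteriorates as a power of the weights that grows with the depth. Our starting point is that the discrepancies on the internal edges are homogeneous in the cochain, the biases, and the first weight matrix taken together (Lemma~\ref{lem:scaling}). This bounds the time integral of the discord by the length of the trajectory. Dissipation gives an inequality in the opposite direction, and the two force the length to grow at most logarithmically. The gap then closes too slowly to prevent convergence, whatever the depth.

Three further results describe what happens under other boundary data.
\begin{enumerate}
\item \emph{Pinned neurons and general graphs.}
For fixed piecewise affine restriction maps on any finite graph, every solution of the heat equation converges exponentially to a single equilibrium (Theorem~\ref{thm:fixed}). On the neural sheaf, the rate of~\cite{BG} survives the addition of arbitrary pins, skip edges, and feedback edges (Corollary~\ref{cor:pins}).

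\item \emph{Training on a batch.}
With several labels pinned, a solution either converges or its last weight matrix tends to infinity (Theorem~\ref{thm:dichotomy}). For scalar output it fits the data exactly, collapses to the constant predictor, or escapes with discord tending to zero. In all three cases the hidden discord is $O(t^{-1/2})$ and the length of the trajectory is $O(t^{1/4})$ (Theorem~\ref{thm:scalar}).

\item \emph{Sharpness.}
These exponents are attained for every scalar-output architecture and every nonconstant label vector (Proposition~\ref{prop:sharp}). One label is therefore the most that can be pinned if exponential convergence is to hold unconditionally.
\end{enumerate}

Joint dynamics of cochains and linear restriction maps were introduced by Hansen and Ghrist~\cite{HG}. Their constrained version is studied in~\cite{BGsel}, where precompact orbits are shown to approach the set of equilibria. For fixed piecewise affine maps, Gould~\cite{Gould} obtains boundedness of fast solutions and convergence to generalized critical points, as reported in~\cite[\S4.1, Note~5.1]{BG}. The discord also occurs outside sheaf theory. It is the three-splitting objective for which Zeng et al.~\cite{Zeng} analyze block coordinate descent, and incremental predictive coding~\cite{Salvatori} updates states and weights simultaneously on a similar energy. For fixed weights, Gonzalez et al.~\cite{Gonzalez} show that the squared residual of a recursion satisfies a Polyak--\L ojasiewicz inequality. Lemma~\ref{lem:back} is a version of that observation.

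Our scaling identities adapt the balance laws of Du, Hu, and Lee~\cite{DHL} and the conservation laws in~\cite{HG,BGsel}. That an energy with free hidden states can be lowered by enlarging weights is familiar from sparse coding~\cite{OF}, and is visible in the formula of Innocenti et al.~\cite{Innocenti} for linear predictive coding networks. Kranz et al.~\cite{Kranz} give an alternative between convergence and divergence for ordinary gradient flow on smooth networks, with the general growth bound $O(t^{1/2})$. What we add is a proof that escape is impossible in the setting of Theorem~\ref{thm:main}, and the exact worst-case speed of escape in scalar regression.

Section~\ref{sec:background} fixes notation and recalls the results we use. Section~\ref{sec:structure} derives the basic identities, and Section~\ref{sec:convergence} proves the main theorem. Section~\ref{sec:extensions} treats other boundary data, and Section~\ref{sec:discussion} lists limitations and open problems.

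\section{Background}\label{sec:background}

We recall the construction of~\cite{BG} in batch form and then its dynamics. Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.

\subsection{The Neural Sheaf}

Consider a ReLU network with $k\ge1$ hidden layers, widths $n_0,\dots,n_{k+1}$, parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^{k+1}$, and a $C^1$ final activation $\phi$. Fix a batch of $M$ inputs, the columns of $A_0=X\in\R^{n_0\times M}$. The neural sheaf lives on a path whose vertices carry
\[
 X,\quad Z_1,\quad A_1,\quad\dots,\quad Z_k,\quad A_k,\quad Z_{k+1},\quad \hat Y,
\]
with $Z_\ell,A_\ell\in\R^{n_\ell\times M}$ and $\hat Y\in\R^{n_{k+1}\times M}$. The components of the coboundary on the weight edges, the activation edges, and the output edge are
\begin{equation}\label{eq:residuals}
 R_\ell=Z_\ell-W_\ell A_{\ell-1}-b_\ell\one^T,\qquad
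 S_\ell=A_\ell-\relu(Z_\ell),\qquad
 T=\hat Y-\phi(Z_{k+1}),
\end{equation}
where $\phi$ acts on each column. The \emph{discord} is
\[
 \Psi=\frac12\sum_{\ell=1}^{k+1}|R_\ell|^2+\frac12\sum_{\ell=1}^{k}|S_\ell|^2+\frac12|T|^2 .
\]
It vanishes exactly when the cochain is a global section, that is, the forward pass of $\theta$ on $X$. The output is \emph{free} if $\hat Y$ is a variable, and \emph{pinned} if $\hat Y$ is held at a label matrix $Y$. We write $\omega$ for the free coordinates of the cochain.

Take $M=1$, $\phi=\id$, and free output, and replace the $\ell$th ReLU by a diagonal matrix $D_\ell$. The linear part of the map from $\omega$ to the discrepancies~\eqref{eq:residuals} is then a block lower bidiagonal matrix $\delta_D$. Its diagonal blocks are identities, and its subdiagonal blocks are $-D_1,-W_2,\dots,-D_k,-W_{k+1},-I$ \cite[Lemma~3.2]{BG}. Hence
\[
 \lambda_*(\theta)=\min_D\lambda_{\min}(\delta_D^T\delta_D)>0,
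\]
where the minimum is over activation patterns, meaning choices of diagonal entries in $\{0,1\}$.

\subsection{The Joint Dynamics}

Fix a diffusion rate $\alpha>0$ and a learning rate $\beta\ge0$. The joint dynamics of~\cite[\S5.2]{BG} are gradient descent on $\Psi$:
\begin{equation}\label{eq:flow}
\begin{aligned}
 \dot Z_\ell&=-\alpha\,(R_\ell-D_\ell\odot S_\ell),&
 \dot A_\ell&=-\alpha\,(S_\ell-W_{\ell+1}^TR_{\ell+1})&&(\ell\le k),\\
 \dot Z_{k+1}&=-\alpha\,(R_{k+1}-J^TT),&
 \dot{\hat Y}&=-\alpha\,T,\\
 \dot W_\ell&=\beta\,R_\ell A_{\ell-1}^T,&
 \dot b_\ell&=\beta\,R_\ell\one&&(\ell\le k+1).
\end{aligned}
\end{equation}
The equation for $\hat Y$ is dropped when the output is pinned. Here $J$ is the derivative of $\phi$ at $Z_{k+1}$, acting column by column, and $\odot$ is the entrywise product. An entry of the mask $D_\ell$ equals $1$ where $Z_\ell$ is positive, equals $0$ where $Z_\ell$ is negative, and may take any value in $[0,1]$ where $Z_\ell$ vanishes.

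We call the resulting velocities \emph{admissible}. A \emph{solution} is a locally absolutely continuous curve whose velocity is admissible at almost every time, and an \emph{equilibrium} is a point at which zero is admissible. The admissible velocities form the convex hull of the one-sided velocities. Thus these are the Filippov solutions, they exist locally from every initial condition, and the set of admissible velocities has closed graph~\cite{Filippov}. Up to the factors $-\alpha$ and $-\beta$, that set is the Clarke subdifferential of $\Psi$. Our statements hold for all solutions, so no selection rule is needed.

The case $\beta=0$ is the sheaf heat equation.

\begin{theorem}[Fixed weights {\cite[Theorem~4.1]{BG}}]\label{thm:BG}
Let $\beta=0$, $M=1$, and $\phi=\id$, with free output. If no hidden pre-activation of the forward pass vanishes, then $\omega(t)$ converges exponentially to the forward pass from every initial condition.
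\end{theorem}

The rate given in its proof is $\alpha\lambda_*(\theta)$. A companion result~\cite[Theorem~4.2]{BG} gives convergence, without a rate, for $C^1$ final activations of at most linear growth.

In Section~\ref{subsec:batch} we also use the nonsmooth \L ojasiewicz inequality.

\begin{theorem}[\L ojasiewicz inequality {\cite{BDLS}}]\label{thm:KL}
Let $h\colon\R^d\to\R$ be locally Lipschitz and semialgebraic, and let $x^*\in\R^d$. There are a ball $U$ centered at $x^*$, a constant $c>0$, and an exponent $\vartheta\in[0,1)$ such that $|v|\ge c\,(h(x)-h(x^*))^\vartheta$ whenever $x\in U$, $h(x)>h(x^*)$, and $v$ is a Clarke subgradient of $h$ at $x$.
\end{theorem}

\section{Dissipation and Scaling}\label{sec:structure}

This section proves the three facts on which the convergence theorem rests. Write $p=(\omega,\theta)$, and use the inner product
\[
 \ip{p}{p'}=\alpha^{-1}\langle\omega,\omega'\rangle+\beta^{-1}\langle\theta,\theta'\rangle,
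\]
with norm $\|\cdot\|$. If $\beta=0$, we omit $\theta$ from $p$. The speed and length of a solution are
\[
 g(t)=\|\dot p(t)\|,\qquad L(t)=\int_0^t g(s)\,ds .
\]
Relations involving derivatives along a solution are understood almost everywhere. The letters $C$ and $c$ denote positive constants independent of time.

\subsection{Dissipation of the Discord}

For a direction $\xi$, let $dR_\ell(\xi)$, $dS_\ell(\xi)$, and $dT(\xi)$ be the linearizations of~\eqref{eq:residuals}, with the mask $D_\ell$ in place of the derivative of the ReLU. The equations~\eqref{eq:flow} say precisely that, for all $\xi$,
\begin{equation}\label{eq:weak}
 -\ip{\dot p}{\xi}=\sum_\ell\langle R_\ell,dR_\ell(\xi)\rangle+\sum_\ell\langle S_\ell,dS_\ell(\xi)\rangle+\langle T,dT(\xi)\rangle .
\end{equation}
The first lemma shows that sliding dissipates discord like any other motion. It is an instance of the chain rule for subgradient curves~\cite{DDKL}, and here it has a direct proof.

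\begin{lemma}[Energy identity]\label{lem:energy}
Every solution extends to $[0,\infty)$ and satisfies $\dot\Psi=-g^2$. For $0\le s\le t$,
\begin{equation}\label{eq:CS}
 L(t)-L(s)\le\sqrt{(t-s)\,(\Psi(s)-\Psi(t))}.
\end{equation}
In particular, $L(t)=o(t^{1/2})$.
\end{lemma}

\begin{proof}
An absolutely continuous real function has derivative zero at almost every point of its zero set. Applying this to the entries of $Z_\ell$ gives $\frac{d}{dt}\relu(Z_\ell)=D_\ell\odot\dot Z_\ell$ almost everywhere, for every allowed mask. So $\dot\Psi$ is the right side of~\eqref{eq:weak} at $\xi=\dot p$, which is $-g^2$. The Cauchy--Schwarz inequality gives~\eqref{eq:CS}, and this rules out escape in finite time. For the last claim, divide~\eqref{eq:CS} by $t^{1/2}$, let $t\to\infty$, and then let $s\to\infty$.
\end{proof}

The triangular structure bounds the discord by the speed. The constant depends on the weights, and controlling this dependence is the task of Section~\ref{sec:convergence}.

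\begin{lemma}[Back substitution]\label{lem:back}
Every admissible velocity satisfies
\begin{equation}\label{eq:back}
 \sqrt\Psi\le C\,(1+|\theta|)^k\,(g+|T|),
\end{equation}
where $C$ depends only on $k$, $\alpha$, and a bound for $J$. If $\phi=\id$ and the output is free, then also $g^2\ge2\alpha\lambda_*(\theta)\Psi$.
\end{lemma}

\begin{proof}
The cochain equations in~\eqref{eq:flow} give
\[
 |R_{k+1}|\le C(g+|T|),\qquad |S_\ell|\le Cg+|W_{\ell+1}|\,|R_{\ell+1}|,\qquad |R_\ell|\le Cg+|S_\ell| .
\]
Descending from $\ell=k$ to $\ell=1$ proves~\eqref{eq:back}.

For the second claim, each column of $\dot\omega$ has the form $-\alpha\,\delta_D^Tr$. Here $r$ is the corresponding column of discrepancies, and the diagonal entries of $D$ lie in $[0,1]$. The blocks of $\delta_D^{-1}$ below the diagonal are, up to sign, products of consecutive subdiagonal blocks of $\delta_D$. Each $D_\ell$ occurs at most once in such a product. The operator norm of $\delta_D^{-1}$ is therefore convex in each entry of $D$ separately, and it is largest at an activation pattern. Thus $|\delta_D^Tr|^2\ge\lambda_*(\theta)|r|^2$. Sum over the columns and use $g^2\ge\alpha^{-1}|\dot\omega|^2$.
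\end{proof}

\subsection{Scaling Identities}

Assume $\beta>0$. We regard a group of coordinates of $p$ as a vector in the whole space by setting the other coordinates to zero. Let $p_\circ$ consist of $\omega$, all the biases, and $W_1$. For $1\le\ell\le k$, let $p_\ell$ consist of $W_1$ and of $b_j,Z_j,A_j$ for $1\le j\le\ell$, and put
\[
 H_\ell=\frac12\sum_{j=1}^{\ell}\bigl(|R_j|^2+|S_j|^2\bigr).
\]

\begin{lemma}[Scaling]\label{lem:scaling}
Every admissible velocity satisfies
\begin{align}
 \ip{\dot p}{p_\circ}&=-2\Psi-\langle T,N\rangle,\label{eq:scale-all}\\
 \ip{\dot p}{W_{\ell+1}-p_\ell}&=2H_\ell\qquad(1\le\ell\le k).\label{eq:scale-layer}
\end{align}
Here $N=\phi(Z_{k+1})-JZ_{k+1}$ if the output is free, and $N=\phi(Z_{k+1})-JZ_{k+1}-Y$ if it is pinned.
\end{lemma}

\begin{proof}
Every allowed mask satisfies $D_\ell\odot Z_\ell=\relu(Z_\ell)$. In the direction $p_\circ$, exactly one factor of each product $W_\ell A_{\ell-1}$ varies. Hence $dR_\ell(p_\circ)=R_\ell$ and $dS_\ell(p_\circ)=S_\ell$. Also $dT(p_\circ)$ equals $\hat Y-JZ_{k+1}$ in the free case and $-JZ_{k+1}$ in the pinned case, so it equals $T+N$ in both. Now~\eqref{eq:weak} gives~\eqref{eq:scale-all}.

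In the direction $\xi=p_\ell-W_{\ell+1}$ we likewise have $dR_j(\xi)=R_j$ and $dS_j(\xi)=S_j$ for $j\le\ell$. The two variations of $W_{\ell+1}A_\ell$ cancel, so $dR_{\ell+1}(\xi)=0$, and the later discrepancies do not vary. This gives~\eqref{eq:scale-layer}.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

We now combine the three lemmas. For the final activation, with Jacobian $J_\phi$, we assume
\begin{equation}\label{eq:phi}
 \sup_z|J_\phi(z)|<\infty,\qquad \sup_z|\phi(z)-J_\phi(z)z|<\infty .
\end{equation}
This holds for the identity, and for the sigmoid and $\tanh$ because their derivatives decay exponentially. It also holds for softmax. Indeed, if $\pi=\phi(z)$, then
$(J_\phi(z)z)_i=\pi_i(\log\pi_i-\sum_j\pi_j\log\pi_j)$, which is bounded.

\begin{theorem}[Convergence with evolving weights]\label{thm:main}
Let $p(t)$ be any solution of~\eqref{eq:flow} in one of the following cases.
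\begin{enumerate}[label=(\alph*)]
\item The output is free, $\phi$ satisfies~\eqref{eq:phi}, and $\beta\ge0$.
\item The output is pinned, $\phi=\id$, $\beta>0$, and $M=1$.
\item The output is pinned, $\phi=\id$, $\beta>0$, and
$\liminf_{t\to\infty}\lambda_{\min}(A_k^TA_k+\one\one^T)>0$.
\end{enumerate}
Then there is a point $p_\infty=(\omega_\infty,\theta_\infty)$ with
\[
 \|p(t)-p_\infty\|\le Ce^{-ct},
\]
and $\omega_\infty$ is the forward pass of $\theta_\infty$. In cases (b) and (c) the limiting network maps $X$ to $Y$. In cases (a) and (b) the constants are uniform over bounded sets of initial conditions. In case (a) with $\phi=\id$,
\begin{equation}\label{eq:rate}
 \|p(t)-p_\infty\|=O\bigl(e^{-\alpha\lambda_*(\theta_\infty)t}\bigr).
\end{equation}
\end{theorem}

Cases (a) and (b) assume nothing about the trajectory. The condition in (c) is independence of the last-layer features, as in convergence proofs for wide networks~\cite{Nguyen}.

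\begin{proof}
\emph{Step 1: the speed controls the output edge.} We claim that
\begin{equation}\label{eq:T}
 |T|\le Cg .
\end{equation}
In case (a) this is the equation for $\hat Y$. In the other cases,
\[
 |\dot W_{k+1}|^2+|\dot b_{k+1}|^2=\beta^2\operatorname{tr}\bigl(R_{k+1}(A_k^TA_k+\one\one^T)R_{k+1}^T\bigr).
\]
In case (b) the middle factor is a scalar that is at least $1$. In case (c) it is bounded below after some time, which we take as the new origin. So $|R_{k+1}|\le Cg$, and $T=R_{k+1}+\dot Z_{k+1}/\alpha$ gives~\eqref{eq:T}. Lemmas~\ref{lem:energy} and~\ref{lem:back} now yield
\begin{equation}\label{eq:PL}
 \dot\Psi\le-\frac{c\,\Psi}{(1+|\theta|)^{2k}} .
\end{equation}
If $\beta=0$, the weights are constant and we go to Step~4.

\emph{Step 2: the length is at most logarithmic.} By~\eqref{eq:phi}, the matrix $N$ in Lemma~\ref{lem:scaling} is bounded. Equations~\eqref{eq:scale-all} and~\eqref{eq:T} give
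\[
 \frac12\frac{d}{dt}\|p_\circ\|^2\le-2\Psi+Cg .
\]
Integrating and using $\|p_\circ(t)\|^2\ge0$, we obtain
\begin{equation}\label{eq:intPsi}
 \int_0^t\Psi\,ds\le C\,(1+L(t)).
\end{equation}
On the other hand, integration by parts in $\dot\Psi=-g^2$ gives
\[
 \int_0^t(1+s)\,g^2\,ds=\Psi(0)-(1+t)\Psi(t)+\int_0^t\Psi\,ds .
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:intPsi},
\[
 L(t)^2\le\int_0^t\frac{ds}{1+s}\,\int_0^t(1+s)\,g^2\,ds\le C\,(1+L(t))\log(1+t).
\]
Hence $L(t)\le C\log(e+t)$.

\emph{Step 3: the length is finite.} Step~2 gives $|\theta(t)|\le C\log(e+t)$. Substituting this in~\eqref{eq:PL} and integrating,
\[
 \Psi(t)\le\Psi(0)\exp\Bigl(-\frac{c\,t}{\log^{2k}(e+t)}\Bigr).
\]
Applying~\eqref{eq:CS} on unit intervals shows that $L(\infty)\le\sum_{n\ge0}\sqrt{\Psi(n)}\le C$. In particular, $\theta$ is bounded.

\emph{Step 4: exponential decay.} With $\theta$ bounded, \eqref{eq:PL} gives $\Psi(t)\le\Psi(0)e^{-ct}$. By~\eqref{eq:CS} the solution has a limit, and
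\begin{equation}\label{eq:tail}
 \|p(t)-p_\infty\|\le\sum_{n\ge0}\sqrt{\Psi(t+n)}\le Ce^{-ct/2}.
\end{equation}
Since $\Psi(p_\infty)=0$, the limit is a global section. In cases (a) and (b), the solution entered the constants only through upper bounds for $|\omega(0)|$, $|\theta(0)|$, and $\Psi(0)$. This proves the uniformity.

Finally, suppose $\phi=\id$ and the output is free. The function $\lambda_*$ is a minimum of finitely many least eigenvalues, so it is locally Lipschitz. By~\eqref{eq:tail}, the difference $\lambda_*(\theta(t))-\lambda_*(\theta_\infty)$ is integrable. The second part of Lemma~\ref{lem:back} gives
\[
 \Psi(t)\le\Psi(0)\exp\Bigl(-2\alpha\int_0^t\lambda_*(\theta(s))\,ds\Bigr)\le Ce^{-2\alpha\lambda_*(\theta_\infty)t}.
\]
The first inequality in~\eqref{eq:tail} now proves~\eqref{eq:rate}.
\end{proof}

\begin{remark}[Frozen weights]
At $\beta=0$, case (a) contains Theorem~\ref{thm:BG} without its genericity hypothesis. Condition~\eqref{eq:phi} is then unnecessary. The discrepancies are bounded, so $Z_{k+1}$ is bounded by forward substitution, and $J$ is bounded along the solution. Steps~1 and~4 thus give exponential convergence for every $C^1$ final activation, which strengthens~\cite[Theorem~4.2]{BG}.
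\end{remark}

\begin{remark}[Skip connections]
The exponential convergence in case (a) also holds when
$R_\ell=Z_\ell-\sum_{j<\ell}W_{\ell j}A_j-b_\ell\one^T$.
Any of the matrices $W_{\ell j}$ with $j\ge1$ may be frozen, for instance at the identity. Include all the $W_{\ell0}$ in $p_\circ$. The proofs of Lemma~\ref{lem:energy}, of~\eqref{eq:back}, and of~\eqref{eq:scale-all} then carry over, and nothing else was used to reach~\eqref{eq:tail}.
\end{remark}

\section{Extensions}\label{sec:extensions}

Further boundary conditions can leave the sheaf with no global section. We first show that exponential convergence persists if the restriction maps are fixed. We then let the weights evolve against a batch of labels, where the behavior is different.

\subsection{Pinned Neurons and General Graphs}

Consider a sheaf on a finite graph with finite-dimensional Euclidean stalks and fixed restriction maps that are continuous and piecewise affine, with finitely many polyhedral pieces. Pin any set of coordinates. The coboundary is then a continuous piecewise affine function $r$ of the free coordinates $\omega\in\R^d$, and we assume it is not constant. The heat equation is $\dot\omega=-\alpha\nabla\Psi$ for $\Psi=\frac12|r|^2$, understood in the sense of Filippov. Its right side has linear growth, so solutions exist for all positive time.

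Choose a finite hyperplane arrangement such that $r$ is affine on each closed chamber. The relatively open faces of the arrangement, of all dimensions, partition $\R^d$. For a face $F$, let $B_F$ be the linear part of $r|_F$, defined on the direction space of $F$. Let $\lambda>0$ be the smallest positive eigenvalue among all the operators $B_F^TB_F$.

Piecewise linear-quadratic functions are known to have local \L ojasiewicz exponent $1/2$~\cite{LP}, and projection of subgradients onto strata or faces is used in~\cite{BDLS,CPQ}. The argument below is a global form of these ideas. It needs no coercivity and gives an explicit rate.

\begin{theorem}[Arbitrary graph and boundary data]\label{thm:fixed}
Every solution of the heat equation converges to an equilibrium $\omega_\infty$, and $|\omega(t)-\omega_\infty|=O(e^{-\alpha\lambda t})$.
\end{theorem}

\begin{proof}
Let $F$ be the face containing $\omega(t)$. The Filippov velocities at $\omega(t)$ are the convex combinations of the vectors $-\alpha B_Q^Tr$, where $Q$ runs over the chambers whose closures contain $F$. Each such $B_Q$ restricts to $B_F$. Hence all these velocities have orthogonal projection $-\alpha B_F^Tr$ onto the direction space of $F$.

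As in Lemma~\ref{lem:energy}, at almost every time $\dot\omega$ is parallel to each hyperplane of the arrangement that contains $\omega(t)$. It is therefore tangent to $F$. Since $r$ is Lipschitz, we get $\dot r=B_F\dot\omega$, and so
\[
 \dot\omega=-\alpha B_F^Tr,\qquad \dot\Psi=-|\dot\omega|^2/\alpha .
\]
Let $\Pi_F$ be the orthogonal projection onto the range of $B_F$. The number $e_F=\frac12|r-\Pi_Fr|^2$ is constant on $F$ and is at most $\Psi$ there. Moreover,
\[
 |B_F^Tr|^2\ge\lambda\,|\Pi_Fr|^2=2\lambda\,(\Psi-e_F).
\]

The discord decreases to a limit $\Psi_\infty$. There are finitely many faces, so for all large $t$ none of the numbers $e_F$ lies in $(\Psi_\infty,\Psi(t)]$. At such times the current face has $e_F\le\Psi_\infty$. Thus $f=\Psi-\Psi_\infty$ satisfies $|\dot\omega|^2\ge2\alpha^2\lambda f$. If $f$ reaches zero, the solution is constant afterwards. Otherwise
\[
 \dot f\le-2\alpha\lambda f,\qquad -\frac{d}{dt}\sqrt f\ge\sqrt{\lambda/2}\;|\dot\omega| .
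\]
The length remaining after time $t$ is at most $\sqrt{2f(t)/\lambda}=O(e^{-\alpha\lambda t})$. The velocity tends to zero along a sequence of times, so the closed graph property makes the limit an equilibrium.
\end{proof}

For a linear sheaf, $\lambda$ is the spectral gap of the restricted Laplacian, so the rate cannot be improved in general.

\begin{corollary}[The rate under pinning]\label{cor:pins}
Take the neural sheaf with fixed weights and $\phi=\id$. Pin any further coordinates, and add any edges with continuous piecewise affine restriction maps, joining existing vertices to each other or to new pinned vertices. Every solution of the resulting heat equation converges to an equilibrium, with error $O(e^{-\alpha\lambda_*(\theta)t})$.
\end{corollary}

\begin{proof}
Include the zero sets of the free hidden pre-activations in the arrangement, so that each face has one activation pattern for each input. Extend a vector $\xi$ tangent to $F$ by zero on the newly pinned coordinates. On the original edges, each column of $B_F\xi$ is a matrix $\delta_D$ applied to the corresponding column of $\xi$. The new edges only add components. Hence $|B_F\xi|^2\ge\lambda_*(\theta)|\xi|^2$, and $\lambda\ge\lambda_*(\theta)$.
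\end{proof}

\subsection{Training on a Batch}\label{subsec:batch}

For the rest of this section, $\phi=\id$, the output is pinned to $Y$, and $\beta>0$. Abbreviate
\[
 V=W_{k+1},\qquad R=R_{k+1},\qquad H=H_k,\qquad Y_c=Y(I-\one\one^T/M).
\]
We call $H$ the \emph{hidden discord}. It vanishes exactly when the hidden stalks carry the forward pass of the current network, and $2\Psi=2H+|R|^2+|T|^2$. Write $\Psi_\infty=\lim_{t\to\infty}\Psi(t)$.

\begin{theorem}[Convergence or escape]\label{thm:dichotomy}
Every solution satisfies $t^{-1}\int_0^tH\,ds\to0$. Either $|V(t)|\to\infty$, or the solution has finite length and converges to an equilibrium. In the second case $\Psi-\Psi_\infty=O(t^{-1})$ and $H=O(t^{-1/2})$, and $4\Psi_\infty$ is the sum of some, possibly none, of the eigenvalues of $Y_cY_c^T$.
\end{theorem}

\begin{proof}
Integrating~\eqref{eq:scale-layer} gives constants $\kappa_\ell$ with
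\begin{equation}\label{eq:balance}
 \|W_{\ell+1}(t)\|^2=\kappa_\ell+\|p_\ell(t)\|^2+4\int_0^tH_\ell\,ds\qquad(1\le\ell\le k).
\end{equation}
Lemma~\ref{lem:energy} gives $\|V\|^2=o(t)$, so the case $\ell=k$ proves the first claim. Since $\|p_\ell\|\le\|p_k\|$ and $H_\ell\le H$, we also get
\begin{equation}\label{eq:dominate}
 \|p_k\|^2\le\|V\|^2+C,\qquad \|W_{\ell+1}\|^2\le\|V\|^2+C .
\end{equation}
The remaining coordinates are determined by $Z_{k+1}=Y-T$ and $b_{k+1}\one^T=Z_{k+1}-R-VA_k$, where $R$ and $T$ are bounded. So $p$ is bounded on any set of times on which $V$ is bounded.

Suppose that $|V|$ does not tend to infinity. Then $p(t_n)\to p^*$ along some sequence $t_n\to\infty$, and $\Psi(p^*)=\Psi_\infty$. We apply the trapping argument of \L ojasiewicz~\cite{Loj} to $f=\Psi-\Psi_\infty$. If $f$ reaches zero, the solution is eventually constant. Otherwise Theorem~\ref{thm:KL} provides a ball about $p^*$ in which $g\ge cf^\vartheta$, and hence
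\[
 -\frac{d}{dt}f^{1-\vartheta}\ge c\,(1-\vartheta)\,g .
\]
The length traveled after $t_n$ and before leaving the ball is at most $Cf(t_n)^{1-\vartheta}$. For large $n$ this is less than the distance from $p(t_n)$ to the boundary. So the solution stays in the ball, has finite length, and converges to $p^*$. The closed graph property shows that $p^*$ is an equilibrium.

Eventually $\dot f\le-cf^{2\vartheta}\le-cf^2$, so $f=O(t^{-1})$. Along the bounded solution $H\le Cg$ by~\eqref{eq:scale-layer}, and $H$ is a Lipschitz function of $p$. Therefore
\[
 H(t)\le\int_t^{t+1}H\,ds+C\int_t^{t+1}g\,ds\le C\int_t^{t+1}g\,ds\le C\sqrt{f(t)}=O(t^{-1/2}).
\]

At $p^*$ we have $S_k=0$, and the equilibrium equations give
\begin{equation}\label{eq:equilibrium}
 R=T,\qquad V^TR=0,\qquad RA_k^T=0,\qquad R\one=0 .
\end{equation}
Put $P=VA_k(I-\one\one^T/M)$. Then $Y_c=P+2R$, with $PR^T=0$ and $P^TR=0$. Hence $Y_cY_c^T=PP^T+4RR^T$, and the two summands have orthogonal ranges. The nonzero eigenvalues of $4RR^T$ thus occur, with multiplicity, among those of $Y_cY_c^T$. Their sum is $4|R|^2=4\Psi_\infty$.
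\end{proof}

For scalar output the escaping solutions can be controlled as well. The key is that the discord times the square of the length, shifted by a constant, is eventually nonincreasing.

\begin{theorem}[Scalar regression]\label{thm:scalar}
Let $n_{k+1}=1$ and $Y_c\ne0$. Every solution satisfies
\[
 H(t)=O(t^{-1/2}),\qquad \Psi(t)-\Psi_\infty=O(t^{-1/2}),\qquad L(t)=O(t^{1/4}),
\]
and exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item \emph{Fit.} The solution converges to the forward pass of a network that maps $X$ to $Y$.
\item \emph{Collapse.} The solution converges, $V(t)\to0$, and $\Psi_\infty=\frac14|Y_c|^2$.
\item \emph{Escape.} $|V(t)|\to\infty$ and $\Psi_\infty=0$.
\end{enumerate}
In particular, if $\Psi(0)<\frac14|Y_c|^2$, then $\Psi(t)=O(t^{-1/2})$, whether or not the network can fit the data.
\end{theorem}

\begin{proof}
Both $V$ and $R$ are row vectors, so $|V^TR|=|V|\,|R|$. If the solution converges, \eqref{eq:equilibrium} forces $R=0$ or $V=0$ at the limit. The first gives (i). The second gives $2R=Y_c$, and hence (ii). In both cases the estimates follow from Theorem~\ref{thm:dichotomy}.

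Otherwise $|V|\to\infty$. Consider times late enough that $|V|\ge1$, and put $\xi=V-p_k$. Then $\|\xi\|\le\|p\|$, and $\|\xi\|\le C|V|$ by~\eqref{eq:dominate}. From~\eqref{eq:scale-layer},
\begin{equation}\label{eq:H}
 |S_k|^2\le2H\le\|\xi\|\,g .
\end{equation}
The equations for $A_k$ and $Z_{k+1}$ give $|V|\,|R|\le|S_k|+Cg$ and $|T|\le|R|+Cg$. Consequently
\[
 |R|^2+|T|^2\le C\Bigl(\frac{\|\xi\|}{|V|^2}\,g+g^2\Bigr)\le C\,(g+g^2).
\]
The left side is also at most $2\Psi(0)$. Treating $g\le1$ and $g>1$ separately, we find a constant $C_0>0$ with
\begin{equation}\label{eq:out}
 |R|^2+|T|^2\le C_0\,g .
\end{equation}

Set $\Lambda(t)=C_0+\|p(0)\|+L(t)$. Adding~\eqref{eq:H} and~\eqref{eq:out} gives $2\Psi\le\Lambda g$. Since $\dot\Lambda=g$ and $\dot\Psi=-g^2$,
\[
 \frac{d}{dt}\bigl(\Psi\Lambda^2\bigr)=\Lambda g\,(2\Psi-\Lambda g)\le0
\]
at all late times. So there is a constant $K$ with $\sqrt\Psi\le K/\Lambda$ on $[0,\infty)$.

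Let $t^{1/4}\ge\Lambda(0)$. If $\Lambda(t)>t^{1/4}$, choose $s<t$ with $\Lambda(s)=t^{1/4}$. By~\eqref{eq:CS},
\[
 \Lambda(t)\le t^{1/4}+\sqrt{t\,\Psi(s)}\le(1+K)\,t^{1/4}.
\]
Thus $L(t)=O(t^{1/4})$. The discord stays positive, since otherwise the solution would be eventually constant. For large $t$,
\[
 \frac{d}{dt}\frac1\Psi=\frac{g^2}{\Psi^2}\ge\frac4{\Lambda^2}\ge c\,t^{-1/2}.
\]
Integration gives $H\le\Psi=O(t^{-1/2})$.
\end{proof}

\subsection{Sharpness of the Rates}

We write $u\asymp v$ if $u/v$ lies between two positive constants for all large $t$.

\begin{proposition}[Attainment of the exponents]\label{prop:sharp}
Let $n_{k+1}=1$ and $Y_c\ne0$. The relations
\begin{equation}\label{eq:sharp}
 \Psi(t)\asymp t^{-1/2},\qquad |V(t)|\asymp t^{1/4},\qquad \frac1t\int_t^{2t}H\,ds\asymp t^{-1/2}
\end{equation}
hold
\begin{enumerate}[label=(\alph*)]
\item for some solution, whatever the depth, the hidden widths, and the inputs;
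\item for every solution that does not collapse, if $k=1$ and no network of the given width maps $X$ to $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose a solution does not collapse and satisfies, for some $\eta>0$ and all $t$,
\begin{equation}\label{eq:lower}
 \eta\le C\,(1+|V|)\sqrt\Psi .
\end{equation}
This excludes a fit, so the solution escapes. Combining~\eqref{eq:lower} with $|V|=O(t^{1/4})$ and $\Psi=O(t^{-1/2})$ gives the first two relations in~\eqref{eq:sharp}. By~\eqref{eq:out}, $\int_t^{2t}(\Psi-H)\,ds\le C_0L(2t)=O(t^{1/4})$, which gives the third. It remains to establish these hypotheses.

(a) Set $W_k=0$, set every entry of $b_k$ and $Z_k$ to $-1$, and let the earlier layers carry their forward pass. Then $D_k=0$. All these coordinates have zero velocity, whatever the values of $A_k$, $V$, $b_{k+1}$, and $Z_{k+1}$. Keeping them fixed and solving the smooth equations for those four variables gives a solution of~\eqref{eq:flow}. Along it $S_k=A_k$, so
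\[
 |Y_c|\le|Y-b_{k+1}\one^T|=|T+R+VS_k|\le C\,(1+|V|)\sqrt\Psi .
\]
Let $e$ be a unit vector in $\R^{n_k}$. Start from $V=\rho\,e^T$, $A_k=\rho^{-1}eY$, $b_{k+1}=0$, and $Z_{k+1}=Y$. Then $\Psi(0)=|Y|^2/(2\rho^2)$. For large $\rho$ this is less than $\frac14|Y_c|^2$, which excludes collapse.

(b) The set of outputs on $X$ of networks with one hidden layer of width $n_1$ is closed. Indeed, after rescaling the hidden neurons we may assume $V\in\{\pm1\}^{n_1}$. Fix $V$ and a weak sign pattern for $W_1X+b_1\one^T$. The corresponding outputs form a linear image of a polyhedral cone, which is closed, and there are finitely many such choices. Hence $Y$ has positive distance $\eta$ from this set. Since $W_1X+b_1\one^T=Z_1-R_1$,
\[
 \eta\le\bigl|Y-V\,\relu(Z_1-R_1)-b_2\one^T\bigr|\le|T|+|R|+|V|\,(|S_1|+|R_1|).
\]
This is~\eqref{eq:lower}.
\end{proof}

\begin{remark}[Vanishing discord without a fit]
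Suppose $n_{k+1}=1$ and $M$ exceeds the number of parameters. The output on $X$ is a locally Lipschitz function of $\theta$, so almost every label vector is impossible to fit. For such labels, at any depth, every solution starting in the nonempty open set $\{\Psi<\frac14|Y_c|^2\}$ escapes. In the setting of Proposition~\ref{prop:sharp}(b), the discord tends to zero while the prediction error stays at least $\eta$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The convergence theorem of~\cite{BG} extends in two directions. The weights may evolve, or the graph and boundary data may be arbitrary, and in either case convergence is exponential. Combining evolving weights with a batch of labels can destroy convergence. Of the two obstacles named in~\cite{BG}, sliding is harmless, while escape occurs. In scalar regression the weights grow no faster than $t^{1/4}$, which may explain why escape was not noticed in the experiments there.

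The results have the following limits.
\begin{enumerate}
\item \emph{Homogeneity.} Theorem~\ref{thm:main} uses positive homogeneity of the hidden activations. For $\beta>0$ it also uses the fact that the biases and $W_1$ are trained.
\item \emph{Dependence on initial data.} For $\beta>0$ the limiting network can depend on the initial cochain. The equilibrium in Theorem~\ref{thm:fixed} can also depend on the solution, and it need not minimize the discord.
\item \emph{Continuous time and squared error.} We have not analyzed the Euler discretization or the cross-entropy loss.
\end{enumerate}

Two questions remain open.
\begin{enumerate}
\item \emph{Several outputs.} Theorem~\ref{thm:dichotomy} holds in every output dimension, but the escape rates use $|V^TR|=|V|\,|R|$. We do not know whether the exponents $1/2$ and $1/4$ persist when $V$ has both large and small singular values.
\item \emph{Smooth hidden activations.} For $\tanh$ layers, identity~\eqref{eq:scale-all} acquires an error of order $\sqrt\Psi$, and the proof of the logarithmic length bound fails. We do not know whether the weights of a deep network of this kind can escape when the output is free.
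\end{enumerate}

\end{document}
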